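\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_x}

\title{The Infinite Proposal Limit of Multiple-Try Metropolis:\\
Minimal Hypotheses, Sharp Rates and Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the number $p$ of proposals grows, the multiple-try Metropolis kernel $P_p$ approaches a Metropolis--Hastings kernel $P_\infty$. Glatt-Holtz, Holbrook, Krometis and Mondaini proved weak convergence on Polish spaces under four regularity hypotheses. We prove convergence in total variation, on any measurable space, whenever $P_\infty$ is defined. We also find the leading term of the error. Under a moment condition it has order $p^{-1/2}$ exactly when the limiting Hastings ratio equals one with positive probability. Under a further margin condition it is $O(p^{-1})$.

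We then determine the limit of the spectral gaps for Gaussian random walk proposals with weights $\pi^\gamma$, where the target $\pi$ is a bounded perturbation of a smooth strongly log-concave density. The limit is $\Gap(P_\infty)$ for $\gamma<1/2$, the minimum of $\Gap(P_\infty)$ and $1/2$ for $\gamma=1/2$, and zero for $\gamma>1/2$. In the last case $\Gap(P_\infty)$ can be arbitrarily close to one.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Markov chain Monte Carlo is sequential, while the hardware it runs on is increasingly parallel. The multiple-try Metropolis (MTM) algorithm \cite{LLW00} responds by drawing $p$ candidates at each step. It selects one according to a weight function and then applies an accept-reject correction that uses $p-1$ further draws.

The resulting kernel $P_p$ is hard to analyze directly, so one often studies its limit $P_\infty$ as $p\to\infty$. This approach led to locally balanced weights for MTM \cite{GMZ23}, following \cite{Zan20}, and to new Hilbert space samplers \cite{GHKM26}. To rely on it, one needs to know when the limit holds, how large the error is, and whether the two chains mix at the same speed. We address these three questions.

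\subsection*{Overview of Main Results}

Our starting point is \cite[Theorem 4.3]{GHKM26}. It gives weak convergence of $P_p$ to $P_\infty$ on a Polish space, with no rate. Its four hypotheses ask for bounds on compact sets, a pushforward representation of the proposal, equicontinuity of the weights, and tightness. The limit was first sketched in \cite{LLW00}. On $\RR^d$, \cite[Theorem 1]{GMZ23} proves weak convergence of the stationary chains under continuity and moments of orders $\pm4$. Total variation bounds of order $p^{-1/2}$ are given there and in \cite[Section 4.4]{GHKM26}, but they concern the selection step without the correction.

Theorem~\ref{thm:limit} replaces the four hypotheses by integrability of the weights, without which $P_\infty$ is undefined. It gives convergence in total variation from every initial law, uniformly in time if the limit chain converges from that law. Theorem~\ref{thm:rate} gives an explicit bound for the full MTM kernel and identifies the leading term of the error. The rate is governed by how much mass the limiting Hastings ratio puts near one.

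Regarding mixing, \cite{CPW25} compares $P_p$ with $P_\infty$ through weak Poincar\'e inequalities. For a standard Gaussian target it obtains polynomial convergence of the lazy chain with weights $\sqrt\pi$, and shows that the gap tends to zero with weights $\pi$ \cite[Theorem 3, Proposition 17]{CPW25}. Poor behavior of the latter weights in the tails was described earlier in \cite{ML17,GMZ23}. For multiple-try pCN with a bounded Lipschitz potential, \cite{CGMS26} proves a gap bounded below uniformly in $p$. For state-independent proposals with bounded importance weights, \cite{BDR26} computes the exact convergence rate at each $p$.

We identify the limit of the gaps for state-dependent proposals. Corollary~\ref{cor:norm} gives dimension-free convergence in operator norm, at rate $p^{-1/2}$, for multiple-try pCN with any bounded measurable potential. Theorem~\ref{thm:gap} treats random walk proposals with weights $\pi^\gamma$, for which the normalized weights are unbounded. It finds the exact limit for every $\gamma>0$, with a transition at the locally balanced value $\gamma=1/2$. In particular, for large $p$ it upgrades the polynomial convergence in \cite{CPW25} to geometric convergence uniform in $p$, on a class that includes multimodal and discontinuous targets.

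Section~\ref{sec:prelim} introduces the kernels. Section~\ref{sec:tv} treats total variation and Section~\ref{sec:gap} treats spectral gaps. Section~\ref{sec:outlook} lists open questions. The main text explains the ideas, and complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries: The multiple-try kernel and its density}
\label{sec:prelim}

Let $\mu$ be a probability measure and $Q$ a Markov kernel on a measurable space $X$. Let $\beta:X\times X\to(0,\infty)$ be measurable, where $\beta(y,x)$ is the weight of a candidate $y$ at the current state $x$. Put $\eta(dx,dy)=\mu(dx)Q(x,dy)$ and let $\eta^\perp$ be its image under exchange of the coordinates. As in \cite{GHKM26}, we assume $\eta^\perp\ll\eta$, and we fix a finite version $r_0$ of $d\eta^\perp/d\eta$.

A step of $P_p$ from $x$ draws $Y_1,\dots,Y_p$ independently from $Q(x,\cdot)$ and selects $y=Y_J$ with probability proportional to $\beta(Y_J,x)$. It then draws $Y'_1,\dots,Y'_{p-1}$ independently from $Q(y,\cdot)$ and moves to $y$ with probability
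\begin{equation}\label{eq:acc}
1\wedge\left(r_0(x,y)\frac{\beta(x,y)}{\beta(y,x)}\,
\frac{\sum_{i\le p}\beta(Y_i,x)}{\beta(x,y)+\sum_{i<p}\beta(Y_i',y)}\right).
\end{equation}
Otherwise it stays at $x$. Our only other standing assumption is
\begin{equation}\label{eq:H}
Z(x):=\int\beta(y,x)\,Q(x,dy)<\infty\qquad\text{for all }x\in X.
\end{equation}
This follows from the first hypothesis of \cite[Theorem 4.3]{GHKM26} applied to singletons. Define
\begin{gather*}
w(x,y)=\frac{\beta(y,x)}{Z(x)},\qquad w'(x,y)=w(y,x),\qquad
r=r_0\frac{w'}{w},\qquad\alpha=1\wedge r,\\
Q_\infty(x,dy)=w(x,y)Q(x,dy),\qquad\eta_\infty=w\eta,\qquad
\av f=\int f(x,y)\,Q_\infty(x,dy).
\end{gather*}
The limit $P_\infty$ is the Metropolis--Hastings kernel with proposal $Q_\infty$ and acceptance probability $\alpha$.

For fixed $(x,y)$, take independent $Y_i\sim Q(x,\cdot)$ and $Y_i'\sim Q(y,\cdot)$. The variables $W_i=w(x,Y_i)$ and $W_i'=w(y,Y_i')$ have mean one. Set
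\[
A=\frac1p\Big(w+\sum_{i<p}W_i\Big),\qquad
B=\frac1p\Big(w'+\sum_{i<p}W_i'\Big),\qquad
\bar W=\frac1p\sum_{i\le p}W_i,\qquad
a_p(x,y)=\EE\Big[\frac1A\wedge\frac rB\Big],
\]
and put $a_\infty=\alpha$. The next lemma is the exchangeability computation behind the validity of MTM. Versions of it appear in \cite{LLW00,GMZ23,CPW25,GHKM26}, and we prove it in Appendix~\ref{app:limit}.

\begin{Lemma}\label{lem:density}
For $1\le p\le\infty$ the measure $a_p\eta_\infty$ is symmetric, and
\begin{equation}\label{eq:density}
P_p(x,dy)=a_p(x,y)Q_\infty(x,dy)+(1-m_p(x))\delta_x(dy),\qquad m_p(x):=\av{a_p}.
\end{equation}
For finite $p$ and measurable $f\ge0$,
\begin{equation}\label{eq:bias}
\av{\EE f(A)}=\EE[\bar Wf(\bar W)].
\end{equation}
\end{Lemma}

We normalize total variation as a supremum over sets. By \eqref{eq:density},
\begin{equation}\label{eq:Delta}
\|P_p(x,\cdot)-P_\infty(x,\cdot)\|_{TV}\le
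\Delta_p(x):=\max\big\{\av{(a_p-\alpha)_+},\av{(a_p-\alpha)_-}\big\}.
\end{equation}
Equality holds whenever $Q(x,\cdot)$ and $\delta_x$ are mutually singular, as they are for nondegenerate Gaussian proposals. We state results for $\Delta_p$, which is always measurable.

\section{Large proposal limit in total variation}
\label{sec:tv}

\subsection{Convergence Results}

Let $\omega_p(x)=\EE|\bar W-1|$. It is at most $2$ and tends to zero by the law of large numbers in $L^1$.

\begin{Theorem}\label{thm:limit}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(i)] We have $\Delta_p(x)\to0$ for every $x$. Hence $\|\nu P_p^n-\nu P_\infty^n\|_{TV}\to0$ as $p\to\infty$, for every probability measure $\nu$ and every $n$.
\item[(ii)] If $\|\nu P_\infty^n-\mu\|_{TV}\to0$ as $n\to\infty$, then
$\sup_n\|\nu P_p^n-\nu P_\infty^n\|_{TV}\to0$ as $p\to\infty$.
\item[(iii)] For every $p$ we have $\mu(\Delta_p)\le2\mu(\omega_p)$. If $r\equiv1$, then also $\mu(\Delta_p)\ge\mu(\omega_p)/6$.
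\end{itemize}
\end{Theorem}

The proof in \cite{GHKM26} uses a uniform law of large numbers, because the second cloud is drawn around a random point. In \eqref{eq:density} that point is a variable of integration, so the ordinary law suffices. A related pointwise argument is used for Dirichlet forms in \cite[Remarks 3, 4]{CPW25}. See Appendix~\ref{app:limit} for the proof.

\begin{Remark}
No rate follows from \eqref{eq:H} alone. Take a state-independent $Q$ and $\beta(\cdot,x)=d\mu/dQ$. Then $r\equiv1$, and $W_1$ can have any positive law of mean one. Superadditivity of $z\mapsto(z-1)_+$ on $[0,\infty)$ gives $\omega_p=2\EE(\bar W-1)_+\ge2\EE(W_1-p)_+$, which can vanish arbitrarily slowly.
\end{Remark}

\subsection{Convergence rates}

Define
\begin{gather*}
v(x)=\int(w(x,z)-1)^2Q(x,dz),\qquad s=\sqrt{v(x)+v(y)},\qquad t=1-(r\wedge r^{-1}),\\
H(x)=\av{s^2+|w-1|+|w'-1|}.
\end{gather*}
Thus $t\in[0,1]$ measures the distance of the limiting Hastings ratio from one. The coefficient of $1/p$ in the error is
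\[
\Lambda=\begin{cases}1+v(x)-w,&r\ge1,\\ r\,(1+v(y)-w'),&r<1.\end{cases}
\]

\begin{Theorem}\label{thm:rate}
Assume \eqref{eq:H} and fix $x$ with $H(x)<\infty$.
\begin{itemize}
\item[(i)] For every $p\ge1$, with $s^2/(4pt)$ read as $\infty$ when $t=0$,
\begin{equation}\label{eq:bound}
\Delta_p(x)\le\av{|a_p-\alpha|}
\le\av{\frac{s}{2\sqrt p}\wedge\frac{s^2}{4pt}}+\frac{5H(x)}p
\le\frac12\sqrt{\frac{H(x)}p}+\frac{5H(x)}p.
\end{equation}
\item[(ii)] We have $\sqrt p\,(\alpha-a_p)\to s\one_{\{r=1\}}/\sqrt{2\pi}$ in $L^1(Q_\infty(x,\cdot))$. In particular,
\[
\lim_{p\to\infty}\sqrt p\,\Delta_p(x)=\frac1{\sqrt{2\pi}}\int_{\{y:\,r(x,y)=1\}}\sqrt{v(x)+v(y)}\;Q_\infty(x,dy).
\]
\item[(iii)] Put $h(x,y)=\EE[W_1^3+(W_1')^3]$. Suppose that, for some $\theta\in(0,1]$ and $C_0<\infty$,
\begin{equation}\label{eq:margin}
\av{h\one_{\{t\le u\}}}\le C_0u^\theta\qquad\text{for all }u>0.
\end{equation}
Let $\Psi_p=\EE(s\xi/\sqrt p-t)_+$ with $\xi\sim N(0,1)$. Then $\av{\Psi_p}=O(p^{-(1+\theta)/2})$ and
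\[
\Delta_p(x)=\max\Big\{\frac{\av{\Lambda_+}}p,\ \frac{\av{\Lambda_-}}p+\av{\Psi_p}\Big\}+o(p^{-(1+\theta)/2}).
\]
For $\theta=1$ the error therefore has exact order $1/p$, unless $\av{|\Lambda|}=0$.
\end{itemize}
\end{Theorem}

No negative moments of the weights are required. To see the mechanism, note that $A$ and $B$ fluctuate around one on the scale $p^{-1/2}$. If $r\ne1$, the function $A^{-1}\wedge rB^{-1}$ is smooth near $(1,1)$ and the fluctuations cancel to first order. This is the effect behind the $1/p$ bias of self-normalized importance sampling \cite{APSS17,DJKW24}. If $r=1$, the function has a kink there and the fluctuations survive. Condition \eqref{eq:margin}, modeled on margin conditions in classification \cite{MT99}, limits the mass near the kink. The proof is in Appendix~\ref{app:rate}.

\subsection{Consequences for Some Concrete Methods}
\label{sec:examples}

Theorem~\ref{thm:limit} covers both multiple-try pCN methods \cite[Algorithms 3.3, 3.4]{GHKM26} for every real measurable potential $\Phi$ that is bounded below. Indeed, their weights are proportional to $e^{-\Phi(y)}$ and $e^{-\rho\Phi(y/\rho)/(1+\rho)}$, where $\rho$ is the pCN parameter. It also covers Gaussian random walk proposals with weights $\pi(y)^\gamma$, $0<\gamma\le1$, for every positive target density $\pi$.

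The multiple-try slingshot of \cite{GHKM26} has $\beta(\cdot,x)=d\mu/dQ(x,\cdot)$, so $Z\equiv1$, $r\equiv1$ and $P_\infty(x,\cdot)=\mu$. If $H(x)<\infty$, then
\[
\sqrt p\,\Delta_p(x)\longrightarrow\int\sqrt{\frac{v(x)+v(y)}{2\pi}}\,\mu(dy).
\]
The selection step alone is within $O(1/p)$ of $\mu$ when $v(x)<\infty$ \cite[Theorem 2.1]{APSS17}. So the correction gains exact invariance but worsens the order of the one-step error.

Finally, take $\mu=N(0,I_d)$, $Q(x,\cdot)=N(x,\sigma^2I_d)$ and weights $\pi(y)^\gamma$ with $\gamma>0$. Completing squares gives
\begin{equation}\label{eq:gauss}
Q_\infty(x,\cdot)=N(\lambda x,\lambda\sigma^2I_d),\qquad
\log r=\tfrac12\big(1-\gamma(1+\lambda)\big)(|x|^2-|y|^2),\qquad
\lambda=\frac1{1+\gamma\sigma^2}.
\end{equation}
Put $a=\gamma\sigma^2$. As functions of $y$, the quantities $w'$ and $\EE(W_1')^3$ are multiples of $e^{c\gamma|y|^2}$, with $c=\frac1{2(1+a)}$ and $c=\frac{3a}{(1+a)(1+3a)}$ respectively. Both values are less than $\frac{1+a}{2a}$, so $\av h$ and $H(x)$ are finite. If $\gamma(1+\lambda)=1$, the error has exact order $p^{-1/2}$. Otherwise, for $x\ne0$ and small $u$, the set $\{t\le u\}$ is a bounded shell of volume $O(u)$. Since $\Lambda$ is not constant on $\{r>1\}$, the error then has exact order $1/p$.

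\section{Large proposal limit of the spectral gap}
\label{sec:gap}

Write $(\cdot,\cdot)$ for the inner product of $L^2(\mu)$, and $\|\cdot\|$ for its norm and operator norm. For a $\mu$-reversible kernel $P$, let
\[
\Gap(P)=\inf\{(f,(I-P)f):\ \mu(f)=0,\ \|f\|=1\}.
\]
By Theorem~\ref{thm:limit}, $P_pf\to P_\infty f$ in $L^2(\mu)$ for bounded $f$. The operators are contractions, so this extends to all $f\in L^2(\mu)$. Hence we always have
\begin{equation}\label{eq:usc}
\limsup_{p\to\infty}\Gap(P_p)\le\Gap(P_\infty).
\end{equation}

\subsection{Bounded Weights and Preconditioned Methods}

\begin{Corollary}\label{cor:norm}
If $\bar H=\sup_xH(x)<\infty$, then
\[
|\Gap(P_p)-\Gap(P_\infty)|\le\|P_p-P_\infty\|\le\sqrt{\bar H/p}+10\bar H/p.
\]
If $w\le\bar w$ everywhere, then $\bar H\le4\bar w$ and
$\Gap(P_p)\ge\Gap(P_\infty)\big/\big(1+\sqrt{\bar w/(2p)}+\bar w/p\big)$.
\end{Corollary}

The proof is in Appendix~\ref{app:norm}. Both multiple-try pCN methods have $w\le e^{\sup\Phi-\inf\Phi}$. For bounded $\Phi$, these estimates therefore depend on neither the dimension nor $\rho$.

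\subsection{Random Walk Proposals: A Transition at Local Balance}

\begin{Theorem}\label{thm:gap}
Let $\mu$ have density $\pi\propto e^{-U-b}$ on $\RR^d$. Assume that $b$ is bounded and measurable, and that $U\in C^2$ satisfies $\ell I\preceq\nabla^2U\preceq LI$ with $0<\ell\le L<\infty$. Let $Q(x,\cdot)=N(x,\Sigma)$ for any positive definite $\Sigma$, and let $\beta(y,x)=(\pi(y)/\pi(x))^\gamma$ with $\gamma>0$. Then
\begin{equation}\label{eq:tri}
\lim_{p\to\infty}\Gap(P_p)=
\begin{cases}
\Gap(P_\infty),&\gamma<1/2,\\
\Gap(P_\infty)\wedge\frac12,&\gamma=1/2,\\
0,&\gamma>1/2.
\end{cases}
\end{equation}
For $\gamma\le1/2$ the following also hold.
\begin{itemize}
\item[(i)] The norm $\|P_p-P_\infty\|$ tends to $0$ if $\gamma<1/2$ and to $1/2$ if $\gamma=1/2$.
\item[(ii)] We have $\Gap(P_\infty)>0$. There are $p_0$ and $\varsigma<1$ such that $\|P_p^nf\|\le\varsigma^n\|f\|$ for all $p\ge p_0$, all $n$ and all centered $f\in L^2(\mu)$.
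\item[(iii)] For every centered $f\in L^2(\mu)$, the asymptotic variance $2(f,(I-P_p)^{-1}f)-\|f\|^2$ converges to that of $P_\infty$.
\end{itemize}
\end{Theorem}

We sketch the proof, which is given in Appendix~\ref{app:gap}. Let $K_pf(x)=\av{a_p(x,y)f(y)}$, so that $I-P_p=m_p-K_p$. The operators $K_p$ converge in norm, and any loss of gap comes from the acceptance probability $m_p$ in the tails. The link between rejection and the essential spectrum of a Metropolis kernel is classical; see \cite{AP07}.

For fixed $p$ and very distant $x$, each sum in \eqref{eq:acc} is dominated by its largest term. A move is then accepted roughly when $(1-\gamma)\mathsf M_p>\gamma\mathsf M'_{p-1}$, where $\mathsf M_p$ and $\mathsf M'_{p-1}$ are independent maxima of $p$ and $p-1$ standard normal variables. The probability of this event tends to $1$, $1/2$ or $0$ in the three cases. The main work is to show that no joint limit in $p$ and $x$ gives a smaller acceptance probability. For this we estimate the sums as in the random energy model \cite{Der81} and compare them using convexity.

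\begin{Remark}\label{rmk:strict}
The inequality \eqref{eq:usc} can be strict in both of the last two cases of \eqref{eq:tri}, already for the Gaussian model \eqref{eq:gauss}.

For $1/2<\gamma<1$, take $\sigma^2=(2\gamma-1)/(\gamma(1-\gamma))$. Then $r\equiv1$, and $P_\infty$ is a Gaussian autoregression with gap $1-\lambda=2-1/\gamma$ in every dimension. This is arbitrarily close to one as $\gamma\uparrow1$, yet $\Gap(P_p)\to0$.

For $\gamma=1/2$ and $d=1$, let $\sigma\to\infty$. Then $P_\infty$ tends in norm to the independence sampler with proposal $N(0,2)$. Indeed, $m_\infty$ converges locally uniformly and tends to one at infinity uniformly in large $\sigma$. The symmetrized Lebesgue kernel of $K_\infty$ converges pointwise and is at most $\sqrt{q(x,y)q(y,x)}\le Ce^{-c(x^2+y^2)}$, where $q$ is the density of $Q_\infty$. It therefore converges in Hilbert--Schmidt norm. The independence sampler dominates $\mu/\sqrt2$, so its gap is at least $1/\sqrt2$. Thus $\Gap(P_\infty)>1/2$ for large $\sigma$.
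\end{Remark}

\section{Summary and Outlook}
\label{sec:outlook}

The infinite proposal limit of MTM holds in total variation whenever it is defined (Theorem~\ref{thm:limit}), at a speed set by the Hastings ratio near one (Theorem~\ref{thm:rate}). It predicts the spectral gap for bounded normalized weights (Corollary~\ref{cor:norm}). For power weights it can fail to do so, starting exactly at local balance (Theorem~\ref{thm:gap}). Two questions remain open here.
\begin{enumerate}
\item \underline{Quantitative gap limits:} Theorem~\ref{thm:gap} is asymptotic at a fixed target. It does not say how large $p$ must be in terms of $d$, $L/\ell$ and $1/2-\gamma$.
\item \underline{Unbounded potentials on Hilbert space:} Our tail estimates use finite-dimensional Gaussian volumes. An analogue of \eqref{eq:tri} for pCN proposals would need a different argument.
\end{enumerate}

\begin{thebibliography}{GHKM26}
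\bibitem[AP07]{AP07} Y.~Atchad\'e and F.~Perron. On the geometric ergodicity of Metropolis--Hastings algorithms. \emph{Statistics} 41, 2007.
\bibitem[APSS17]{APSS17} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32, 2017.
\bibitem[BDR26]{BDR26} F.~Bertholom, R.~Douc and F.~Roueff. Theoretical comparison of independent-based samplers. arXiv:2612.35556, 2026.
\bibitem[CGMS26]{CGMS26} G.~Carigi, N.~E.~Glatt-Holtz, C.~F.~Mondaini and G.~Senn. On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466, 2026.
\bibitem[CPW25]{CPW25} R.~Caprio, S.~Power and A.~Q.~Wang. Analysis of multiple-try Metropolis via Poincar\'e inequalities. arXiv:2504.18409, version of April 2025.
\bibitem[Der81]{Der81} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
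\bibitem[DJKW24]{DJKW24} G.~Deligiannidis, P.~E.~Jacob, E.~M.~Khribch and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, 2024.
\bibitem[GHKM26]{GHKM26} N.~E.~Glatt-Holtz, A.~J.~Holbrook, J.~A.~Krometis and C.~F.~Mondaini. Mad Props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899, 2026.
\bibitem[GMZ23]{GMZ23} P.~Gagnon, F.~Maire and G.~Zanella. Improving multiple-try Metropolis with local balancing. \emph{J. Mach. Learn. Res.} 24(248), 2023.
\bibitem[LLW00]{LLW00} J.~S.~Liu, F.~Liang and W.~H.~Wong. The multiple-try method and local optimization in Metropolis sampling. \emph{J. Amer. Statist. Assoc.} 95, 2000.
\bibitem[ML17]{ML17} L.~Martino and F.~Louzada. Issues in the multiple try Metropolis mixing. \emph{Comput. Statist.} 32, 2017.
\bibitem[MT99]{MT99} E.~Mammen and A.~B.~Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.} 27, 1999.
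\bibitem[Zan20]{Zan20} G.~Zanella. Informed proposals for local MCMC in discrete spaces. \emph{J. Amer. Statist. Assoc.} 115, 2020.
\end{thebibliography}

\appendix
\section{Rigorous Proofs}
\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:density} and Theorem~\ref{thm:limit}}
\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
The $p$ indices contribute equally to accepted moves. Given $Y_p=y$ and the other draws, index $p$ is selected with probability $w/(pA)$ and accepted with probability $1\wedge(rA/B)$. Multiplying these, taking expectations and summing over the $p$ indices gives the density $wa_p$ with respect to $Q(x,\cdot)$. This is \eqref{eq:density}.

Next, $a_p\eta_\infty=\EE[(w/A)\wedge(r_0w'/B)]\,\eta$. Exchanging $x$ and $y$ exchanges $(w,A)$ with $(w',B)$ in law, turns $\eta$ into $r_0\eta$, and turns $r_0$ into $1/r_0$ almost everywhere. So the measure is unchanged. For $p=\infty$ take $A=B=1$. Finally, $\av{\EE f(A)}=\EE[W_pf(\bar W)]$, and exchangeability gives \eqref{eq:bias}.
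\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) Changing one argument of the minimum at a time gives
\begin{equation}\label{eq:split}
|a_p-\alpha|\le\EE|A^{-1}-1|+\EE|1\wedge(r/B)-1\wedge r|.
\end{equation}
By \eqref{eq:bias}, $\av{\EE|A^{-1}-1|}=\omega_p(x)\to0$. For each fixed $y$ we have $B\to1$ almost surely. So the second term, which is at most one, tends to zero. Dominated convergence gives $\Delta_p(x)\to0$. The identity $P_p^n-P_\infty^n=\sum_{k<n}P_\infty^k(P_p-P_\infty)P_p^{n-1-k}$ then yields
\[
\|\nu P_p^n-\nu P_\infty^n\|_{TV}\le\sum_{k<n}(\nu P_\infty^k)(\Delta_p)\longrightarrow0.
\]

(ii) Both kernels preserve $\mu$ and contract total variation. For $n\ge n_0$, therefore,
\begin{align*}
\|\nu P_p^n-\nu P_\infty^n\|_{TV}
&\le\|\nu P_p^{n_0}-\mu\|_{TV}+\|\nu P_\infty^{n_0}-\mu\|_{TV}\\
&\le\|\nu P_p^{n_0}-\nu P_\infty^{n_0}\|_{TV}+2\|\nu P_\infty^{n_0}-\mu\|_{TV}.
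\end{align*}
Use (i) for $n\le n_0$, let $p\to\infty$, and then let $n_0\to\infty$.

(iii) For $z>0$ we have $|1\wedge rz-1\wedge r|\le\alpha|z-1|$. So the second term of \eqref{eq:split} is at most $\alpha\EE|B^{-1}-1|$. By symmetry of $\alpha\eta_\infty$, its integral against $\eta_\infty$ is at most $\int\alpha\EE|A^{-1}-1|\,d\eta_\infty\le\mu(\omega_p)$. This proves the upper bound.

Now let $r\equiv1$. Then $\eta_\infty$ is symmetric, and $\av{\EE A^{-1}}=1$ by \eqref{eq:bias}. Hence $\EE A^{-1}$ and $\EE B^{-1}$ both have integral one against $\eta_\infty$, and
\begin{align*}
\mu(\Delta_p)&\ge\int(1-a_p)\,d\eta_\infty=\frac12\int\EE|A^{-1}-B^{-1}|\,d\eta_\infty,\\
\mu(\Delta_p)&\ge\int(1-\EE A^{-1})_+\,d\eta_\infty=\frac12\int|1-\EE A^{-1}|\,d\eta_\infty.
\end{align*}
The second line uses $a_p\le\EE A^{-1}$. By independence of $A$ and $B$ and Jensen's inequality,
\[
\EE|A^{-1}-\EE A^{-1}|\le2\EE|A^{-1}-\EE B^{-1}|\le2\EE|A^{-1}-B^{-1}|.
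\]
It follows that $\mu(\omega_p)=\int\EE|A^{-1}-1|\,d\eta_\infty\le4\mu(\Delta_p)+2\mu(\Delta_p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\paragraph{An exact decomposition.}
Write $A=1+(w-1)/p+\zeta$ and $B=1+(w'-1)/p+\zeta'$. The variables $\zeta$ and $\zeta'$ are independent and centered, with variances $(p-1)v(x)/p^2$ and $(p-1)v(y)/p^2$. Let $(w_1,\zeta_1)=(w,\zeta)$ and $(w_2,\zeta_2)=(w',\zeta')$ when $r\ge1$, and exchange the two pairs when $r<1$. Put $\kappa=1-t$. In both cases
\[
\phi:=\frac1A\wedge\frac rB=\frac\alpha M,\qquad
M-1=\Big(\zeta_1+\frac{w_1-1}p\Big)\vee\Big(\kappa\zeta_2-t+\kappa\frac{w_2-1}p\Big).
\]
Here $M$ equals $A\vee\kappa B$ or $B\vee\kappa A$, so $A\wedge B\le M\le A\vee B$. Set
\[
\Xi=\kappa\zeta_2-\zeta_1,\qquad M_0=\zeta_1\vee(\kappa\zeta_2-t)=\zeta_1+(\Xi-t)_+.
\]
Comparing the two maxima gives
\begin{equation}\label{eq:M0}
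p|M-1-M_0|\le|w-1|\vee|w'-1|.
\end{equation}
From $1/M=1-(M-1)+(M-1)^2/M$ we obtain
\begin{equation}\label{eq:decomp}
a_p-\alpha=-\alpha\EE(\Xi-t)_++\frac{\mathcal R_p}p,\qquad
\mathcal R_p=p\,\EE[(M-1)^2\phi]-\alpha p\,\EE(M-1-M_0).
\end{equation}

\paragraph{Proof of (i).}
Let $\psi(z)=z^2\wedge|z|$. We claim that
\[
(M-1)^2\phi\le4(A-1)^2/A+2\psi(B-1).
\]
If $M\ge1$, use $\phi\le1/M$, $M\le A\vee B$, and the fact that $(z-1)^2/z$ is increasing and at most $\psi(z-1)$ for $z\ge1$. If $M<1$, use $\phi\le1/A$. When $A<1/2$ we have $(M-1)^2\le1\le4(A-1)^2$. When $A\ge1/2$ we have $(M-1)^2\le(A-1)^2+\psi(B-1)$ and $1/A\le2$. This proves the claim.

Also $\psi(z+z')\le2z^2+2|z'|$, as one sees by treating $|z'|\le1$ and $|z'|>1$ separately. Therefore
\begin{equation}\label{eq:dom}
p(M-1)^2\phi\le4p(A-1)^2/A+4p(\zeta')^2+4|w'-1|.
\end{equation}
By \eqref{eq:bias}, $\av{\EE[p(A-1)^2/A]}=p\EE(\bar W-1)^2=v(x)$. With \eqref{eq:M0} this gives $\av{|\mathcal R_p|}\le5H(x)$.

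For the main term we use Scarf's mean-variance bound. Since $\EE\Xi=0$ and $\EE\Xi^2\le s^2/p$,
\begin{equation}\label{eq:scarf}
\EE(\Xi-t)_+=\frac{\EE|\Xi-t|-t}2\le\frac{\sqrt{s^2/p+t^2}-t}2\le\frac s{2\sqrt p}\wedge\frac{s^2}{4pt}.
\end{equation}
Together with $\av s\le\sqrt{H(x)}$, this proves (i).

\paragraph{Proof of (ii).}
If $t>0$, then $\sqrt p\,\EE(\Xi-t)_+\to0$ by \eqref{eq:scarf}. If $t=0$, then $\sqrt p\,\Xi$ converges in law to $N(0,s^2)$ and is bounded in $L^2$, so $\sqrt p\,\EE\Xi_+\to s/\sqrt{2\pi}$. Now use \eqref{eq:decomp} and dominated convergence, with dominating function $s/2$.

\paragraph{Proof of (iii).}
Since $h\ge2$, condition \eqref{eq:margin} gives $t>0$ almost everywhere. We first show that $\av{|\mathcal R_p-\Lambda|}\to0$. Work under the joint law of $y\sim Q_\infty(x,\cdot)$ and the two clouds. With probability tending to one, the maxima defining $M-1$ and $M_0$ are both attained by their first entries. Also $\phi\to\alpha$ and $\sqrt p\,\zeta_1$ is tight. Thus, in probability,
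\begin{equation}\label{eq:inprob}
p(M-1-M_0)\to w_1-1,\qquad p(M-1)^2\phi-\alpha p\zeta_1^2\to0.
\end{equation}
By the central limit theorem, the nonnegative variables $p(A-1)^2/A$, $p\zeta^2$ and $p(\zeta')^2$ converge in law to $v(x)\xi^2$, $v(x)\xi^2$ and $v(y)\xi^2$. Their means converge to the finite means of these limits, so they are uniformly integrable. By \eqref{eq:M0} and \eqref{eq:dom}, both limits in \eqref{eq:inprob} hold in $L^1$. Taking conditional expectations given $y$ proves $\av{|\mathcal R_p-\Lambda|}\to0$.

Next we replace the main term of \eqref{eq:decomp} by $\Psi_p$. Fix $\tau\ge1$ and put $u=\tau/\sqrt p$. Below, $C$ does not depend on $y$, $p$ or $\tau$. We have $s+s^3\le Ch$, and the Marcinkiewicz--Zygmund inequality gives $\EE|\Xi|^3\le Chp^{-3/2}$. Using $(z-t)_+\le|z|^3/t^2$ and summing \eqref{eq:margin} over the sets $\{2^ju<t\le2^{j+1}u\}$, we get
\begin{equation}\label{eq:far}
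\av{\big(\EE(\Xi-t)_++\Psi_p\big)\one_{\{t>u\}}}\le Cp^{-3/2}u^{\theta-2}=C\tau^{\theta-2}p^{-(1+\theta)/2}.
\end{equation}
On $\{t\le u\}$ we have $\Psi_p\le Ch/\sqrt p$. Taking $\tau=1$ shows $\av{\Psi_p}=O(p^{-(1+\theta)/2})$.

The variable $\Xi$ is a sum of independent centered terms whose third absolute moments total at most $Chp^{-2}$. Convolve $z\mapsto(z-t)_+$ with $N(0,\delta^2)$. This changes the function by at most $\delta$ and bounds its third derivative by $C\delta^{-2}$. Replace the terms one at a time by Gaussians of the same variance, as in Lindeberg's method, and take $\delta=p^{-2/3}$. With $\sigma_\Xi^2=\EE\Xi^2$, we obtain
\[
|\EE(\Xi-t)_+-\EE(\sigma_\Xi\xi-t)_+|\le2\delta+C\delta^{-2}hp^{-2}\le Chp^{-2/3}.
\]
Moreover $|\sigma_\Xi-s/\sqrt p|\le(t+1/p)s/\sqrt p$ and $1-\alpha\le t$. Hence, for fixed $\tau$,
\[
\av{|\alpha\EE(\Xi-t)_+-\Psi_p|\one_{\{t\le u\}}}\le Cu^\theta(p^{-2/3}+\tau/p)=o(p^{-(1+\theta)/2}).
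\]
Combine this with \eqref{eq:far}, letting $p\to\infty$ and then $\tau\to\infty$. The result is
\[
\av{|a_p-\alpha-\Lambda/p+\Psi_p|}=o(p^{-(1+\theta)/2}).
\]
Finally, $p\Psi_p\to0$ wherever $t>0$. Since $\Psi_p\ge0$, dominated convergence gives $\av{(\Lambda-p\Psi_p)_+}\to\av{\Lambda_+}$. The identity $z_-=z_+-z$ then gives $\av{(\Lambda-p\Psi_p)_-}=\av{\Lambda_-}+p\av{\Psi_p}+o(1)$. Substitution in \eqref{eq:Delta} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:norm}}
\label{app:norm}

We use the Schur test. Suppose that $k\ge0$, that $k\eta_\infty$ is symmetric, and that $V>0$ is measurable. Put $\Theta(x)=\av{k\,V(y)/V(x)}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:schur}
\int|f_1(x)f_2(y)|\,k\,d\eta_\infty\le\mu(\Theta f_1^2)^{1/2}\,\mu(\Theta f_2^2)^{1/2}.
\end{equation}
With $k=|a_p-\alpha|$ and $V=1$, this bounds $\|K_p-K_\infty\|$ by $\sup_x\av{|a_p-\alpha|}$. The same number bounds $\sup|m_p-m_\infty|$, so \eqref{eq:bound} proves the first claim.

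If $w\le\bar w$, then $\bar w\ge1$ and each of $v(x)$, $v(y)$, $|w-1|$, $|w'-1|$ is at most $\bar w$. Thus $\bar H\le4\bar w$. By \eqref{eq:M0} and \eqref{eq:scarf}, $\EE M\le1+\sqrt{\bar w/(2p)}+\bar w/p$. Jensen's inequality gives $a_p\ge\alpha/\EE M$. Insert this in $(f,(I-P_p)f)=\frac12\int(f(x)-f(y))^2a_p\,d\eta_\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

A linear change of variables preserves the hypotheses, so we take $\Sigma=I$. Condition \eqref{eq:H} holds because $\pi$ is bounded, and $r_0=\pi(y)/\pi(x)$. Positive constants $c,C$ depend only on $d,U,b,\gamma$. Let $g=|\nabla U(x)|$, which tends to infinity with $|x|$. Choose a unit vector $\be$ with $\nabla U(x)=-g\be$. Then
\begin{equation}\label{eq:D}
D_x(z):=U(x)-U(x+z)\quad\text{satisfies}\quad
g\,\be\cdot z-\tfrac L2|z|^2\le D_x(z)\le g\,\be\cdot z.
\end{equation}

\begin{Lemma}\label{lem:K}
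Let $\gamma\le1/2$. Then $m_p\to m_\infty$ locally uniformly and $\|K_p-K_\infty\|\to0$. Moreover $\|\one_{S^c}K_\infty\|\to0$ as the ball $S$ increases to $\RR^d$, and $K_\infty$ is compact.
\end{Lemma}

\begin{proof}
The unit ball about $2\be$ has a standard Gaussian mass $q>0$ that does not depend on $x$. On this ball $\beta(x+z,x)\ge ce^{\gamma g}$ by \eqref{eq:D}. Hence $Z(x)\ge ce^{\gamma g}$. Since $\pi$ is bounded, both $w(x,y)$ and $v(x)$ are at most $C\pi(x)^{-\gamma}$. Also $\av{\pi(y)^{-\gamma}}=\pi(x)^{-\gamma}/Z(x)$. Thus $H\le C\pi^{-\gamma}$ is locally bounded. By \eqref{eq:bound}, $\av{|a_p-\alpha|}\to0$ locally uniformly, which proves the first claim.

Write $\beta$ for $\beta(y,x)=r_0^\gamma$. Since $A\ge w/p$ and $B\ge w'/p$,
\[
\frac1{Z(x)}\Big(\frac1A\wedge\frac rB\Big)\le p\,\frac{1\wedge r_0}{r_0^\gamma}\le p.
\]
The left side is also at most $p/\sum_{i<p}\beta(Y_i,x)$. This sum is at least $ce^{\gamma g}N$, where $N\sim\mathrm{Bin}(p-1,q)$ counts the increments $Y_i-x$ in the ball above. As $\EE[p/N;N\ge1]\le\EE[2p/(N+1)]\le2/q$, we find
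\begin{equation}\label{eq:drift}
\av{a_p/\beta}=\int\frac{a_p(x,y)}{Z(x)}\,Q(x,dy)\le p(1-q)^{p-1}+Ce^{-\gamma g},\qquad
\av{\alpha/\beta}\le Ce^{-\gamma g}.
\end{equation}
Apply \eqref{eq:schur} with $k=|a_p-\alpha|$ and $V=\pi^{-\gamma/2}$, and then Cauchy--Schwarz:
\[
\|K_p-K_\infty\|^2\le\sup_x\ \av{|a_p-\alpha|}\av{(a_p+\alpha)/\beta}.
\]
Both factors are uniformly bounded. The first tends to zero on balls. The second is small outside a large ball when $p$ is large. So the norm tends to zero.

Finally, \eqref{eq:schur} with $k=\alpha$ and $V=\pi^{-\gamma}$ gives $\|\one_{S^c}K_\infty\|^2\le C\sup_{S^c}e^{-\gamma g}\to0$. The operator $\one_SK_\infty\one_S$ has a bounded kernel with respect to $\mu$, so it is Hilbert--Schmidt. Hence its norm limit $K_\infty$ is compact.
\end{proof}

We turn to the acceptance probability in the tails. Write $Y_i=x+\xi_i$, $\xi=\xi_J$, $y=x+\xi$ and $Y_i'=y+\xi_i'$, where all the $\xi_i$ and $\xi_i'$ are independent $N(0,I)$ vectors. Define
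\[
T=\sum_{i\le p}e^{\gamma D_x(\xi_i)},\qquad
T'=e^{-\gamma D_x(\xi)}+\sum_{i<p}e^{\gamma D_y(\xi_i')},\qquad
\Gamma=(1-2\gamma)D_x(\xi)+\log\frac T{T'}.
\]
Because $b$ is bounded, the logarithm of the ratio in \eqref{eq:acc} differs from $\Gamma$ by at most $C$, and
\begin{equation}\label{eq:sel}
\PP(J=i\mid\xi_1,\dots,\xi_p)\le Ce^{\gamma D_x(\xi_i)}/T.
\end{equation}
Since $\nabla U$ is $L$-Lipschitz, we also have
\begin{equation}\label{eq:Dy}
|D_y(z)-g\,\be\cdot z|\le L|\xi||z|+\tfrac L2|z|^2.
\end{equation}

\begin{Lemma}\label{lem:upper}
For $p\ge2$ put $\bar m_p=\limsup_{|x|\to\infty}m_p(x)$. If $\gamma=1/2$, then $\bar m_p\le p/(2p-1)$. If $\gamma>1/2$, then $\bar m_p\to0$ as $p\to\infty$.
\end{Lemma}

\begin{proof}
Fix $p$ and let $|x|\to\infty$. Put $\mathsf M_p=\max_{i\le p}\be\cdot\xi_i$ and $\mathsf M'_{p-1}=\max_{i<p}\be\cdot\xi_i'$. The joint law of the projections and norms of the increments does not depend on $x$. By \eqref{eq:D} and \eqref{eq:sel}, $\be\cdot\xi=\mathsf M_p$ with probability tending to one. Using \eqref{eq:Dy} as well,
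\[
\Gamma\le g\big((1-\gamma)\mathsf M_p-\gamma\mathsf M'_{p-1}\big)+O_\PP(1).
\]
So $\bar m_p\le\PP((1-\gamma)\mathsf M_p\ge\gamma\mathsf M'_{p-1})$. For $\gamma=1/2$ this equals $p/(2p-1)$ by exchangeability. For $\gamma>1/2$ it tends to zero, because both maxima are asymptotic to $\sqrt{2\log p}$ in probability.
\end{proof}

\begin{Lemma}\label{lem:lower}
Consider any sequence of pairs $(x,p)$ with $|x|\to\infty$ and $p\to\infty$. Put $R=1+\sqrt{2\log p}$.
\begin{itemize}
\item[(a)] If $\gamma<1/2$, or if $\gamma=1/2$ and $g/R$ is bounded, then $m_p(x)\to1$.
\item[(b)] If $\gamma=1/2$, then $\liminf m_p(x)\ge1/2$.
\end{itemize}
\end{Lemma}

\begin{proof}
We write ``w.h.p.'' for ``with probability tending to one along the sequence''. Since $\PP(|\xi_1|>R)\le CR^de^{-R^2/2}=o(1/p)$, w.h.p.\ all the $\xi_i$ and $\xi_i'$ have norm at most $R$. Put $n=g\wedge R$, which tends to infinity, and define
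\[
G_x(z)=\gamma D_x(z)-\tfrac12|z|^2,\qquad F_x=\max_{|z|\le R}G_x(z)=G_x(z_x)\ge0.
\]
Define $G_y,F_y,z_y$ in the same way. The function $G_x$ is $1$-strongly concave and the ball is convex, so
\begin{equation}\label{eq:conc}
G_x(z)\le F_x-\tfrac12|z-z_x|^2\qquad(|z|\le R).
\end{equation}
The same holds at $y$. Testing $z=c_1n\be$ in \eqref{eq:D}, with $c_1=\gamma/(1+\gamma L)$, gives $F_x\ge\gamma c_1gn/2$. Also $F_x\le\gamma g|z_x|-|z_x|^2/2$. Hence
\begin{equation}\label{eq:size}
F_x\ge cgn,\qquad cn\le|z_x|\le n.
\end{equation}
Fix a small $\epsilon>0$. The constants $c,C$ below do not depend on it.

\emph{Step 1: w.h.p.\ $T\ge pe^{F_x-\epsilon gn}$.}
Fix $\delta\in(0,1)$ and let $\mathcal B$ be the unit ball about $(1-\delta)z_x$. Eventually $\mathcal B\subset\{|z|\le(1-\delta/2)|z_x|\}$. Its Gaussian mass $q$ then satisfies $q\ge ce^{-(1-\delta/2)^2|z_x|^2/2}$. As $|z_x|\le R$, we have $pq\to\infty$. By Chebyshev's inequality, w.h.p.\ at least $pq/2$ of the $\xi_i$ lie in $\mathcal B$. On $\{|z|\le|z_x|\}$ we have $|\nabla D_x|\le g+Ln\le Cg$. Therefore, w.h.p.,
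\[
T\ge\tfrac12pq\,e^{\gamma D_x(z_x)-Cg(\delta n+1)}\ge cp\,e^{F_x-Cg(\delta n+1)}.
\]
Choose $\delta$ with $C\delta<\epsilon$.

\emph{Step 2: w.h.p.\ $G_x(\xi)\ge F_x-4\epsilon gn$.}
Let $E=\{|z|\le R:G_x(z)<F_x-4\epsilon gn\}$. Averaging this inequality with \eqref{eq:conc} gives $G_x\le F_x-2\epsilon gn-|z-z_x|^2/4$ on $E$. So
\[
\EE\sum_{i\le p}e^{\gamma D_x(\xi_i)}\one_E(\xi_i)\le p\int_Ee^{G_x(z)}dz\le Cp\,e^{F_x-2\epsilon gn}.
\]
By \eqref{eq:sel} and Step 1, $\PP(\xi\in E)\le Ce^{-\epsilon gn}+o(1)\to0$, as claimed. For small $\epsilon$, \eqref{eq:size} and \eqref{eq:D} now give, w.h.p.,
\begin{equation}\label{eq:xi}
D_x(\xi)\ge cgn,\qquad|\xi|\ge cn.
\end{equation}

\emph{Step 3: w.h.p.\ $T'\le pe^{F_y+\epsilon gn}$.}
The $\xi_i'$ are independent of $y$. By \eqref{eq:conc} at $y$,
\[
\EE\Big[\sum_{i<p}e^{\gamma D_y(\xi_i')}\one_{\{|\xi_i'|\le R\}}\Bigm|y\Big]\le pe^{F_y}.
\]
Apply Markov's inequality conditionally on $y$. The remaining term of $T'$ is w.h.p.\ at most $1\le pe^{F_y}$, by \eqref{eq:xi}.

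\emph{Step 4: comparison of $F_x$ and $F_y$.}
Strong convexity of $U$ between $x$ and $x+\xi+z_y$ gives
\[
2D_x\big((\xi+z_y)/2\big)\ge D_x(\xi)+D_y(z_y)+\tfrac\ell4|\xi+z_y|^2.
\]
If $|\xi|\le R$, then $(\xi+z_y)/2$ has norm at most $R$. The parallelogram identity then yields
\[
2F_x\ge G_x(\xi)+F_y+\tfrac{\gamma\ell}4|\xi+z_y|^2+\tfrac14|\xi-z_y|^2\ge G_x(\xi)+F_y+c|\xi|^2.
\]
By Step 2, w.h.p.\ $F_x-F_y\ge cn^2-4\epsilon gn$. With Steps 1 and 3 and \eqref{eq:xi}, this gives, w.h.p.,
\[
\Gamma\ge c(1-2\gamma)gn+cn^2-6\epsilon gn.
\]
In either case of (a), the right side tends to infinity once $\epsilon$ is small enough. This proves (a).

\emph{Step 5: proof of (b).}
By (a) and passage to subsequences, we may assume $g/R\to\infty$. Then eventually $n=R$, and both $R^2$ and $\log p$ are $o(gR)$. By \eqref{eq:D}, $F_x=(\frac12+o(1))gR$. Fix $\delta\in(0,1)$ so small that $\ell(1-\delta)^2-2L\sqrt{2\delta}\ge\ell/2$, and consider the cap
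\[
\mathcal C=\{z:|z|\le R,\ \be\cdot z\ge(1-\delta)R\}.
\]
Its points lie within $\sqrt{2\delta}R$ of $R\be$. Use Steps 1 and 2 with $\epsilon\le\delta/10$, and note that $G_x(\xi)\le g\,\be\cdot\xi/2$. We find that w.h.p.\ $T\ge e^{(1/2-\delta/4)gR}$ and $\xi\in\mathcal C$. For $\xi,z\in\mathcal C$,
\begin{align*}
D_x(z)-D_y(z)&=\int_0^1\!\!\int_0^1z\cdot\nabla^2U(x+\tau_1\xi+\tau_2z)\,\xi\,d\tau_1d\tau_2\\
&\ge\ell|\xi|^2-L|\xi||z-\xi|\ge\ell R^2/2.
\end{align*}
Thus the terms of $T'$ with $\xi_i'\in\mathcal C$ total at most $e^{-\ell R^2/4}\widetilde T$, where $\widetilde T=\sum_{i<p}e^{D_x(\xi_i')/2}$. By \eqref{eq:Dy} and \eqref{eq:xi}, the other terms total w.h.p.\ at most $pe^{(1-\delta)gR/2+CR^2}$. Consequently, w.h.p.,
\[
T'/T\le e^{-\ell R^2/4}\,\widetilde T/T+e^{-\delta gR/8}.
\]
The first $p-1$ terms of $T$ form an independent copy of $\widetilde T$, so $\PP(\widetilde T\le T)\ge1/2$. On this event the right side tends to zero uniformly. Since $\Gamma=\log(T/T')$ here, (b) follows.
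\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Testing the gap with the centered indicator of the complement of a growing ball gives $\Gap(P_p)\le\bar m_p$. Together with Lemma~\ref{lem:upper} and \eqref{eq:usc}, this proves all the upper bounds in \eqref{eq:tri} and settles the case $\gamma>1/2$. From now on $\gamma\le1/2$.

First, $m_\infty(x)\to1$ as $|x|\to\infty$. Indeed, given $|x_k|\to\infty$, choose $p_k$ so large that $R\ge g$ and $|m_{p_k}(x_k)-m_\infty(x_k)|\le1/k$, and apply Lemma~\ref{lem:lower}(a).

Lemma~\ref{lem:K} gives $\|P_p-P_\infty\|=\|m_p-m_\infty\|_{L^\infty(\mu)}+o(1)$, and $m_p\to m_\infty$ on balls. For $\gamma<1/2$, Lemma~\ref{lem:lower}(a) makes the convergence uniform on $\RR^d$. This proves (i) and \eqref{eq:tri} in that case. For $\gamma=1/2$, Lemma~\ref{lem:lower}(b) gives $\limsup_p\|m_p-m_\infty\|_{L^\infty(\mu)}\le1/2$. Lemma~\ref{lem:upper} bounds the same norm below by $1-p/(2p-1)$. This proves (i).

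We next prove the lower bound in \eqref{eq:tri} for $\gamma=1/2$. Given $\epsilon>0$, choose a ball $S$ with $\mu(S^c)\le\epsilon$, with $\|\one_{S^c}K_\infty\|\le\epsilon$, and with $m_p\ge1/2-\epsilon$ on $S^c$ for all large $p$. Let $f$ be centered with $\|f\|=1$, and put $f_1=f\one_S$ and $f_2=f\one_{S^c}$. Then $\mu(f_1)^2=\mu(f_2)^2\le\epsilon$. By Lemma~\ref{lem:K}, uniformly in $f$,
\begin{align*}
(f,(I-P_p)f)&=\mu(m_pf_1^2)+\mu(m_pf_2^2)-(f,K_pf)\\
&\ge(f_1,(I-P_\infty)f_1)+\tfrac12\|f_2\|^2-4\epsilon-o(1)\\
&\ge\Gap(P_\infty)(\|f_1\|^2-\epsilon)+\tfrac12\|f_2\|^2-4\epsilon-o(1).
\end{align*}
Since $\|f_1\|^2+\|f_2\|^2=1$ and $\epsilon$ is arbitrary, \eqref{eq:tri} follows.

For (ii), note that $\alpha w$ is bounded below on bounded sets. Hence so is $m_\infty$, and its limit at infinity gives $\inf m_\infty>0$. As $K_\infty$ is compact, Weyl's theorem shows that $I-P_\infty=m_\infty-K_\infty$ has the same essential spectrum as multiplication by $m_\infty$. So $0$ is an isolated eigenvalue. Its eigenfunctions are constant, because $\alpha\eta_\infty$ has a positive density. Thus $\Gap(P_\infty)>0$.

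To control the bottom of the spectrum, observe that for $f\ne0$,
\[
(f,(I+K_\infty)f)\ge\frac12\int(f(x)+f(y))^2\alpha\,d\eta_\infty>0.
\]
By compactness, the spectrum of $K_\infty$ is therefore bounded away from $-1$. Now $(f,P_pf)\ge(f,K_pf)$ and $\|K_p-K_\infty\|\to0$. Together with \eqref{eq:tri}, this confines the spectrum of $P_p$ on centered functions to a fixed interval $[-\varsigma,\varsigma]$, with $\varsigma<1$, for all large $p$. This proves (ii).

Finally, on centered functions,
\[
(I-P_p)^{-1}-(I-P_\infty)^{-1}=(I-P_p)^{-1}(P_p-P_\infty)(I-P_\infty)^{-1}.
\]
The inverses are uniformly bounded for large $p$ by (ii), and $P_p\to P_\infty$ strongly. This proves (iii).
\end{proof}

\end{document}
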